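# Exact Node Overlap Removal: ETH-Tight Algorithms for Polynomially Bounded Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node overlap removal asks us to move $n$ rectangular nodes apart with the least total squared displacement. The methods in use are heuristics, and the exact methods known to us take factorial time. We consider inputs whose sizes and coordinates are polynomially bounded integers. We give an exact $n^{O(\sqrt n)}$ time algorithm, assuming that each node initially overlaps a bounded number of others and that there is a bounded number of node sizes, with all side lengths within a constant ratio. No bound on the displacement is assumed. Under the Exponential Time Hypothesis (ETH) the exponent is optimal up to a constant factor, even for squares of two sizes. For arbitrary sizes and overlap we give a $3^{n+o(n)}$ time algorithm, and show that ETH excludes time $2^{o(n)}$ even if only four pairs of nodes overlap.

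**Keywords:** graph layout, overlap removal, exact algorithms, Exponential Time Hypothesis

## 1 Introduction

A drawing computed for point nodes usually has to be adjusted once the nodes are given their real sizes. The adjustment should leave the drawing recognisable [2], and a standard way to ask for this is to minimise the sum of the squared displacements [3]. The resulting problem is not convex, since each pair of nodes can be separated in four ways.

Dwyer, Marriott and Stuckey [1] choose the separations heuristically and then place the nodes one dimension at a time. Their fast method takes $O(n\log n)$ time if each node overlaps a bounded number of others. They also show how to find the best placement for the separations chosen, but not how to find the best choice. Later heuristics are compared by Chen et al. [4]. With orthogonal ordering constraints, minimising displacement is NP-hard for rectangles [5] but tractable for diamonds [6]. Related dispersal problems are studied in [7,8]. The best general exact method that we know of solves a quadratic program for each of the $O(n!\cdot 11.091^n)$ choices of separations listed by Silvanus and Vygen [9].

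Many packing problems in the plane can be solved much faster using separators [10–12]. One guesses the few objects that meet a curve and treats the two sides independently. In overlap removal, however, every node has its own desired position, so we must also guess *which nodes end up on which side*. There are $2^n$ possibilities, and even with bounded overlap a constant fraction of the nodes may have to travel $\Omega(\sqrt n)$ node widths.

Our contribution has three parts. All running times in this section are for polynomially bounded integer input.

First, we overcome this obstacle for bounded overlap and a bounded number of comparable node sizes. We show that an optimal layout can then be cut recursively so that each division of the nodes has a short description. This gives an exact algorithm using $n^{O(\sqrt n)}$ time and polynomial space. As far as we know it is the first subexponential algorithm for the problem, even for equal squares with bounded overlap.

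Second, we show that ETH excludes time $n^{o(\sqrt n)}$ for the same class, already for squares of two sizes. Thus the bound $2^{O(\sqrt n)}$, which holds for many problems on similarly sized objects [12], is out of reach here.

Third, we show that the assumptions on the sizes cannot simply be dropped. For arbitrary sizes, ordinary separators give time $3^{n+o(n)}$, and ETH excludes $2^{o(n)}$.

Several ideas are borrowed. Convex potentials for least-squares assignments are standard in optimal transport and rest on Rockafellar's theorem [13]. Our estimates are discrete versions of the facts that monotone maps have bounded variation [14] and that the pressure in a crowd vanishes where there is free space [15]. We also use shifted grids [16]. The lower bounds group logarithmically many variables together, as in Cygan et al. [17], and encode constraints as digits, as in [20,21].

## 2 Background

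We are given a set $V$ of $n\ge2$ nodes. Node $v$ is an axis-parallel rectangle with width $w_v$, height $h_v$ and initial centre $p_v=(x_v^0,y_v^0)$. These data are integers of absolute value at most $U$. Two nodes *overlap* if their interiors meet. A layout $q$, with centres $q_v=(x_v,y_v)$, is *feasible* if all $u\ne v$ satisfy

$$|x_u-x_v|\ge \tfrac12(w_u+w_v)\quad\text{or}\quad |y_u-y_v|\ge \tfrac12(h_u+h_v).$$

The *layout adjustment problem* [1,3] is to find a feasible layout of minimum cost

$$\phi(q)=\sum_{v\in V}|q_v-p_v|^2 .$$

We do not impose orthogonal ordering constraints.

For $k\ge1$, an instance is *$(k,t,\rho)$-bounded* if:

- each node initially overlaps at most $k$ others;
- there are at most $t$ different pairs $(w_v,h_v)$;
- the longest side of any node is at most $\rho$ times the shortest side of any node.

The nodes of one size form a *class*. Text labels of bounded length in a fixed-width font, for instance, have constant $t$ and $\rho$. We treat $\rho$ as a constant throughout, but display the dependence on $k$ and $t$.

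The block structure used in [1] makes the problem finite.

**Lemma 1.** *An optimal layout exists. Each coordinate of any optimal layout has absolute value at most $(n+1)U$ and has the form $i/(2j)$ for integers $i$ and $1\le j\le n$.*

*Proof.* The feasible set is closed and nonempty, and $\phi$ has bounded sublevel sets, so there is an optimum. In it, join $u$ and $v$ if $|x_u-x_v|=(w_u+w_v)/2$, and let $b$ be the component of $v$. Sliding $b$ slightly left or right preserves feasibility, so $\sum_{u\in b}(x_u-x_u^0)=0$. Hence $x_v$ is the average over $u\in b$ of $x_u^0+(x_v-x_u)$. Each of these numbers is a multiple of $1/2$ of absolute value at most $(n+1)U$. The same argument applies to $y_v$. ∎

We call the $(nU)^{O(1)}$ points with such coordinates *candidates*. A *placement* of a set of nodes puts them at candidates without overlap.

ETH implies that 3-SAT with $m$ clauses cannot be decided in time $2^{o(m)}$ [18]. By standard local replacements [19], the same holds for the following problem.

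**One-in-three problem.** Given $m$ equations $z_a+z_b+z_c=1$, each on three distinct variables and with each variable in $O(1)$ equations, decide whether there is a 0/1 solution.

## 3 Generating Cuts

In Sections 3 and 4, and in the proofs belonging to them, the instance is $(k,t,\rho)$-bounded. We rescale the plane, together with the candidates, so that all side lengths lie in $[1,\rho]$. The *home* of $v$ is the point $g(v)\in\mathbb Z^2$ with $p_v\in g(v)+[-\frac12,\frac12)^2$. Nodes with the same home overlap, so there are at most $k+1$ of them.

*Example 1.* Put unit squares on a $\sqrt n\times\sqrt n$ grid of spacing $1/2$. Each overlaps at most eight others. The area covered must grow almost fourfold, so a constant fraction of the nodes move a distance $\Omega(\sqrt n)$.

So we cannot expect nodes to stay near their homes. What we show instead is that nodes of one class that start together stay together on average. Such nodes can exchange places, and so optimality forces their new positions to be subgradients of a single convex function. Its second differences bound how far neighbours drift apart, and their sum telescopes. The details are in Appendix A.

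We use this in two ways. The first is to divide the layout into pieces of side $D=\lceil\sqrt n\rceil$. A *tiling* is one of the $D^2$ integer translates of the grid of half-open $D\times D$ squares, which we call *tiles*. A line or tiling *cuts* a node if it passes through the node's interior.

**Theorem 1.** *For a $(k,t,\rho)$-bounded instance we can enumerate, in $(nU)^{O(tk\sqrt n)}$ time and polynomial space, pairs consisting of a tiling and a map from $V$ to its tiles, with the following property. For every optimal layout $q$, some pair maps each $v$ to the tile containing $q_v$, and its tiling cuts $O(tk\sqrt n)$ nodes of $q$.*

*Proof.* See Appendix B.

The second is to split a tile recursively. A *region* is a rectangle with sides at most $D$ whose corner coordinates are multiples of $1/D$. There will be $O(\log n)$ levels of splitting, so we need a description with no logarithmic factor. We obtain it by tracing the boundary between the homes of the nodes that go left and the homes of those that go right.

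**Theorem 2.** *For $(k,t,\rho)$-bounded instances there is a polynomial-time function* decode *with the following property. Let $q$ be optimal, let $R$ be a region whose longer side is horizontal and has length $s\ge6$, and let $S$ be a set of nodes that $q$ places inside $R$. Then there are a multiple $\xi$ of $1/D$ in the middle third of the horizontal extent of $R$, and a string* code *of $O(tk\sqrt n)$ bits, such that*

$$\mathit{decode}(R,S,\mathit{code})=\{v\in S: x_v<\xi\}.$$

*The same holds with the axes exchanged.*

*Proof.* See Appendix B.

## 4 Solving Bounded Instances

The algorithm is shown in Figure 1. The function *place* puts the nodes $S$ wholly inside the region $R$, avoiding the nodes $O$ that have already been fixed. It tries every line and code allowed by Theorem 2, and every placement $K$ of the nodes cut by the line. A trial is discarded if one of its calls fails, and a call fails if it finds no placement.

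```
procedure exact_layout(V)
  for each tiling and map from Theorem 1 do
    for each placement K of O(tk√n) nodes do
      for each tile R to which some node is mapped do
        place(R, {nodes mapped to R} \ K, K)
      record the union of K and the results
  return the cheapest layout recorded

function place(R, S, O)
  s := length of the longer side of R
  if s < 6 then
    if |S| > 36 then fail
    return the cheapest placement of S in R avoiding O
  for each line and code allowed by Theorem 2 do
    R1, R2 := the parts of R before and after the line
    S1 := decode(R, S, code);  S2 := S \ S1
    for each placement K of at most s nodes of S in R avoiding O do
      record K ∪ place(R1, S1 \ K, O ∪ K) ∪ place(R2, S2 \ K, O ∪ K)
  return the cheapest placement recorded
```

**Fig. 1.** Exact algorithm for bounded instances

**Theorem 3.** *For fixed $\rho$, the procedure* exact_layout *finds an optimal layout of a $(k,t,\rho)$-bounded instance in $(nU)^{O(tk\sqrt n)}$ time and polynomial space.*

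*Proof.* See Appendix B.

For $U=n^{O(1)}$ and constant $k$ and $t$, the time is $n^{O(\sqrt n)}$. It remains $2^{o(n)}$ as long as $tk=o(\sqrt n/\log n)$.

## 5 Proving a Matching Lower Bound

A chain of touching nodes can add up numbers of $\Theta(\log n)$ bits, and $\Theta(\sqrt n)$ horizontal chains can cross as many vertical ones. We capture this in an intermediate problem.

**Load problem.** There are $N$ rows and $N$ columns, together called *lines*, each with a nonnegative integer capacity. Some crossings $(r,c)$ are *switches*, each with an integer weight between $1$ and $W$. Decide whether every switch can be charged to its row or its column so that no line receives more weight than its capacity.

Let $\Lambda$ be the maximum, over all lines, of the capacity plus the total weight of the switches on the line. An instance is *spread* if $3\Lambda\le N$, every switch has $W<r,c\le N-W$, and any two switches differ by more than $2W$ in some coordinate.

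**Theorem 4.** *Under ETH, spread instances of the load problem cannot be decided in time $2^{o(N\log N)}$.*

*Proof.* See Appendix B.

From a spread instance we build a *reference layout* of non-overlapping squares of side $\sigma$. In the following description coordinates are in units of $\sigma$, and $L=5N+1$.

*Hubs.* For every crossing $(r,c)$ we put twelve squares around the point $(5c-2,5r-2)$. Their centres have offsets $(\pm\frac12,\pm\frac12)$, $(\pm\frac32,\pm\frac12)$ and $(\pm\frac12,\pm\frac32)$. The first four are *central*. The hub squares at heights $5r-2-\frac12$ and $5r-2+\frac12$ belong to the lower and upper *lane* of row $r$, respectively.

*Slots.* For $0\le i\le N$, slot $i$ of row $r$ is centred at $x=5i+\frac12$. A *single* slot has one square at height $5r-2$, which belongs to both lanes. A *double* slot has one square for each lane, at heights $5r-2\pm\frac34$.

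A switch $(r,c)$ of weight $\omega$ makes slots $c-\omega,\dots,c+\omega-1$ double. We mark the lower square in the first $\omega$ of these and the upper square in the last $\omega$. All other slots are single. Since the instance is spread, the end slots are single, and there is a single slot between the double slots of different switches. Among the single slots of the row we mark

$$\Lambda-(\text{capacity of row } r)-(\text{total switch weight of row } r)$$

squares, which is possible because $3\Lambda\le N$. Columns receive lanes, slots and marks in the same way, with the axes exchanged.

*Pyramids.* So far everything lies in $[0,L]^2$. On its left we add layers $j=1,\dots,L$, where layer $j$ is a stack of $L+1-j$ squares filling

$$[-j,\,1-j]\times\left[\tfrac{j-1}2,\;L-\tfrac{j-1}2\right].$$

The last layer is a single square, the *apex*. We add such a pyramid on each of the other three sides too.

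There are $n=\Theta(N^2)$ squares. Put $F=n\Lambda^2+1$ and $\sigma=100F$. To obtain the initial layout, we enlarge each marked square about its centre to side $\sigma+1$, and move each apex a distance $F$ towards the middle.

The apexes now act as a vice, since they make the longest row and the longest column dominate the cost. At a switch, the lower left and upper right central squares must be separated horizontally or vertically. This lengthens the row or the column by the weight of the switch.

**Theorem 5.** *Under ETH, layout adjustment cannot be solved in time $n^{o(\sqrt n)}$, even for $(8,2,2)$-bounded instances in which all nodes are squares and $U=O(n^3)$.*

*Proof.* See Appendix B.

## 6 Handling Arbitrary Node Sizes

With arbitrary sizes, nodes can no longer exchange places. We can still guess separators in the usual way, provided that we keep a table over all subsets of the nodes.

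**Theorem 6.** *Every instance of layout adjustment can be solved in time $3^n(nU)^{O(\sqrt n)}$.*

*Proof.* See Appendix B.

An exponential factor is needed, because a vice made of a few large nodes can force the small ones to solve a bin packing problem.

**Theorem 7.** *Under ETH, layout adjustment with arbitrary node sizes cannot be solved in time $2^{o(n)}$, even if $U=n^{O(1)}$ and the only initial overlaps are four disjoint pairs of nodes.*

*Proof.* See Appendix B.

## 7 Conclusion

For polynomially bounded integer input, and assuming ETH, we have determined the time needed for exact least-squares overlap removal up to a constant in the exponent. It is $n^{\Theta(\sqrt n)}$ for the class with bounded overlap and a bounded number of comparable sizes, and $2^{\Theta(n)}$ in general. These are worst-case results, and the algorithms are not intended to compete with heuristics in practice.

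Some cases remain open. Theorem 5 needs two sizes, so equal squares might be easier. We do not know whether few sizes suffice for subexponential time when the overlap is unrestricted. Finally, exchanging nodes does not respect orthogonal ordering, so that variant needs a different argument.

## References

1. Dwyer, T., Marriott, K., Stuckey, P.J.: Fast node overlap removal in graph layout adjustment. Technical report (2005). Abridged version in Graph Drawing 2005
2. Misue, K., Eades, P., Lai, W., Sugiyama, K.: Layout adjustment and the mental map. J. Visual Languages and Computing **6** (1995)
3. Marriott, K., Stuckey, P., Tam, V., He, W.: Removing node overlapping in graph layout using constrained optimization. Constraints **8** (2003)
4. Chen, F., Piccinini, L., Poncelet, P., Sallaberry, A.: Node overlap removal algorithms: an extended comparative study. J. Graph Algorithms Appl. **24** (2020)
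5. van Garderen, M., Pampel, B., Nocaj, A., Brandes, U.: Minimum-displacement overlap removal for geo-referenced data visualization. Computer Graphics Forum **36** (2017)
6. Meulemans, W.: Efficient optimal overlap removal: algorithms and experiments. Computer Graphics Forum **38** (2019)
7. Honorato-Droguett, N., Kurita, K., Hanaka, T., Ono, H., Wolff, A.: On the complexity of minimising the moving distance for dispersing objects. arXiv:2502.12903
8. Fomin, F.V., Golovach, P.A., Inamdar, T., Saurabh, S., Zehavi, M.: Kernelization for spreading points. ESA (2023)
9. Silvanus, J., Vygen, J.: Few sequence pairs suffice: representing all rectangle placements. arXiv:1708.09779
10. Lipton, R.J., Tarjan, R.E.: A separator theorem for planar graphs. SIAM J. Appl. Math. **36** (1979)
11. Marx, D., Pilipczuk, M.: Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. ESA (2015)
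12. de Berg, M., Bodlaender, H.L., Kisfaludi-Bak, S., Marx, D., van der Zanden, T.C.: A framework for Exponential-Time-Hypothesis-tight algorithms and lower bounds in geometric intersection graphs. SIAM J. Comput. **49** (2020)
13. Rockafellar, R.T.: Characterization of the subdifferentials of convex functions. Pacific J. Math. **17** (1966)
14. Alberti, G., Ambrosio, L.: A geometrical approach to monotone functions in $\mathbb R^n$. Math. Z. **230** (1999)
15. Maury, B., Roudneff-Chupin, A., Santambrogio, F.: A macroscopic crowd motion model of gradient flow type. Math. Models Methods Appl. Sci. **20** (2010)
16. Hochbaum, D.S., Maass, W.: Approximation schemes for covering and packing problems in image processing and VLSI. J. ACM **32** (1985)
17. Cygan, M., Fomin, F.V., Golovnev, A., Kulikov, A.S., Mihajlin, I., Pachocki, J., Socała, A.: Tight lower bounds on graph embedding problems. J. ACM **64** (2017)
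18. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. **63** (2001)
19. Schaefer, T.J.: The complexity of satisfiability problems. STOC (1978)
20. Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman (1979)
21. Jansen, K., Land, F., Land, K.: Bounding the running time of algorithms for scheduling and packing problems. SIAM J. Discrete Math. **30** (2016)

# APPENDIX

## A Convex potentials and optimal layouts

Recall that $b$ is a *subgradient* of a convex function $\psi$ at $a$, written $b\in\partial\psi(a)$, if $\psi(z)\ge\psi(a)+b\cdot(z-a)$ for all $z$. Subgradients are *monotone*: if $b\in\partial\psi(a)$ and $b'\in\partial\psi(a')$, then $(b-b')\cdot(a-a')\ge0$.

We use Rockafellar's theorem [13] in the following form. Suppose that every cyclic sequence of distinct pairs $(a_i,b_i)$ from a set $\Gamma\subseteq\mathbb R^2\times\mathbb R^2$ satisfies

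$$\sum_i|a_i-b_{i+1}|^2\ge\sum_i|a_i-b_i|^2. \tag{1}$$

Then there is a proper convex function $\psi$ with $b\in\partial\psi(a)$ for all $(a,b)\in\Gamma$.

Fix an optimal layout $q$ of a rescaled bounded instance, and let

$$\Omega=\{z:\|z-q_v\|_\infty<\rho\text{ for some }v\in V\}.$$

A node moved to a point outside $\Omega$ overlaps no other node. Optimality therefore gives $p_v\in\Omega$ for all $v$. Since $\Omega$ has area at most $4\rho^2n$, it cannot cover a disc of radius $2\rho\sqrt n$. So optimality also gives

$$|q_v-p_v|\le2\rho\sqrt n. \tag{2}$$

**Lemma 2.** *For each class $A$ there is a convex function $\psi:\mathbb R^2\to\mathbb R$ with $q_v\in\partial\psi(p_v)$ for all $v\in A$, and $z\in\partial\psi(z)$ for all $z\notin\Omega$.*

*Proof.* Let $\Gamma$ consist of the pairs $(p_v,q_v)$ for $v\in A$ and the pairs $(z,z)$ for $z\notin\Omega$. We check (1).

If a cycle contains only nodes, moving each to the position of the next gives a feasible layout. So (1) follows from optimality.

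Otherwise, split the cycle into maximal runs of nodes. Each run $v_1,\dots,v_j$ is followed by a pair $(z,z)$. Moving $v_i$ to $q_{v_{i+1}}$ for $i<j$, and $v_j$ to $z$, gives a feasible layout. Hence each run separately contributes at least as much to the left side of (1) as to the right. The pairs $(z,z)$ contribute zero to the right side, so (1) holds.

The resulting function is finite outside the bounded set $\Omega$, and hence everywhere by convexity. ∎

Let $e_1,e_2$ be the unit vectors. For a function $\psi$ and $g\in\mathbb Z^2$, define

$$\Delta_\psi(g)=\sum_{j=1}^2\big(\psi(g+3e_j)-2\psi(g)+\psi(g-3e_j)\big).$$

**Lemma 3.** *Let $\psi:\mathbb R^2\to\mathbb R$ be convex. If $a\in\partial\psi(g)$, $b\in\partial\psi(p)$ and $\|p-g\|_\infty\le1$, then $\|b-a\|_\infty\le\Delta_\psi(g)$.*

*Proof.* The function $f(z)=\psi(z)-\psi(g)-a\cdot(z-g)$ is convex and nonnegative. Its values at the four points $g\pm3e_j$ sum to $\Delta_\psi(g)$. Thus $f\le\Delta_\psi(g)$ on their convex hull, which contains the points $p\pm e_j$. As $b-a\in\partial f(p)$, we get

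$$\pm(b-a)\cdot e_j\le f(p\pm e_j)-f(p)\le\Delta_\psi(g).\qquad∎$$

Let $G$ be the set of integer points within $L_\infty$ distance $\rho+3$ of some $q_v$. It has $O(n)$ points and contains every home.

**Lemma 4.** *The function $\psi$ of Lemma 2 satisfies $\sum_{g\in G}\Delta_\psi(g)=18|G|$.*

*Proof.* Put $f(z)=\psi(z)-|z|^2/2$, so that $\Delta_\psi=\Delta_f+18$. Integrating the subgradient $z$ shows that $f$ is constant on every segment avoiding $\Omega$. Hence $\Delta_f(g)=0$ for $g\notin G$.

It also follows that $f$ is constant outside a large square. After subtracting this constant, $f$ has finite support on $\mathbb Z^2$, and so $\sum_{g\in\mathbb Z^2}\Delta_f(g)=0$. Therefore $\sum_{g\in G}\Delta_f(g)=0$. ∎

## B Proofs

### Proof of Theorem 1

Fix an optimal layout $q$. Choose a tiling uniformly at random, and let $\tau(z)\in\mathbb Z^2$ be the index of the tile containing $z$. For any points $a,b$,

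$$\Pr[\tau(a)\ne\tau(b)]\le 2(\|a-b\|_\infty+1)/D. \tag{3}$$

In particular, the expected number of nodes cut is $O(\sqrt n)$.

Fix a class and its function $\psi$ from Lemma 2. For each $g\in\mathbb Z^2$ choose $T(g)\in\partial\psi(g)$, with $T(g)=g$ if $g\notin\Omega$. Put

$$\lambda(g)=\tau(T(g))-\tau(g).$$

Call $g$ a *break* if $\lambda(g+e_1)\ne\lambda(g)$. Call a node $v$ of the class an *exception* if $\tau(q_v)\neq\tau(T(g(v)))$.

All breaks lie in $G$. By Lemma 3 and (3), a point $g$ is a break with probability $O((\Delta_\psi(g)+1)/D)$. The same bound holds for a node with home $g$ to be an exception. By Lemma 4, the expected number of breaks and exceptions is $O(kn/D)$. Summing over the classes, some tiling has $O(tk\sqrt n)$ breaks, exceptions and cut nodes in total.

For this tiling, list each break with its class and its jump $\lambda(g+e_1)-\lambda(g)$, and each exception with its tile. The jumps have size $O(n)$ by Lemmas 3 and 4, so each entry takes $O(\log(nU))$ bits.

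The list determines the tile of every node. Indeed, $\lambda$ vanishes far to the left, so $\lambda(g)$ is the sum of the jumps to the left of $g$ in its row. A node $v$ that is not an exception lies in tile $\tau(g(v))+\lambda(g(v))$. It therefore suffices to enumerate all tilings and all lists of this length. ∎

### Proof of Theorem 2

By (2), the homes of the nodes of $S$ lie in an $E\times E$ array $Q$ of integer points, where $E=O(\sqrt n)$ and $Q$ depends only on $R$.

*A local potential.* Fix a class $A$ that meets $S$, take $\psi$ from Lemma 2, and define

$$\chi(z)=\max_{v\in S\cap A}\big(\psi(p_v)+q_v\cdot(z-p_v)\big).$$

We have $\chi\le\psi$, with equality at $p_v$ for $v\in S\cap A$. Hence $q_v\in\partial\chi(p_v)$ for these nodes. Every subgradient of $\chi$ is a convex combination of their positions $q_v$, and so lies in $R$.

Write $\Delta=\Delta_\chi$. The differences $\chi(g+3e_1)-\chi(g)$ all lie in an interval of length $3s$. Along a row of $Q$, the horizontal terms of $\Delta$ telescope to three such differences minus three others, so they sum to at most $9s$. The same holds for the vertical terms along a column. Thus

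$$\sum_{g\in Q}\Delta(g)\le18sE.$$

*Choosing the line.* For each $g\in Q$, let $X(g)$ be the first coordinate of some subgradient of $\chi$ at $g$. Call $g$ *ambiguous* for $\xi$ if $|X(g)-\xi|\le\Delta(g)$.

There are at least $sD/6$ permitted values of $\xi$, and $g$ is ambiguous for at most $2D\Delta(g)+1$ of them. The average number of ambiguous points is therefore at most

$$\frac{36sED+E^2}{sD/6}=O(\sqrt n).$$

Fix a value $\xi$ for which the total over all classes is $O(t\sqrt n)$.

*The code.* Consider one class, with $M$ ambiguous points. Call $g$ *low* if $X(g)<\xi$ and *high* otherwise. By monotonicity, the low points in row $j$ of $Q$ form a prefix, of length $\ell_j$ say. If just one of $g$ and $g+e_2$ is low, then $g$ is ambiguous by Lemma 3. Hence

$$\sum_j|\ell_{j+1}-\ell_j|\le M.$$

The *band* of a row consists of the maximal run of ambiguous points that ends its low part, together with the maximal run that begins its high part. Either run may be empty. We claim that a node $v\in S\cap A$ whose home is outside the band has $x_v<\xi$ exactly when its home is low.

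Suppose that $g(v)$ is low but $x_v\ge\xi$. Let $g'=g(v)+ie_1$ be any low point with $i\ge0$. By monotonicity, $\chi$ has a subgradient at $p_v+ie_1$ with first coordinate at least $\xi$. Lemma 3 then shows that $g'$ is ambiguous. So $g(v)$ is in the band. The case of a high home with $x_v<\xi$ is symmetric, and the claim follows.

We write in unary $\ell_1$, the signed differences $\ell_{j+1}-\ell_j$, and the two run lengths of each band. We then add one bit for each node of $S\cap A$ with its home in a band, giving its side. This takes $O(E+kM)$ bits. Given $R$, $S$ and the input, these bits determine the side of every node of $S\cap A$. Concatenating over the classes gives $O(tk\sqrt n)$ bits. On a malformed string, *decode* returns the empty set. ∎

### Proof of Theorem 3

Every recorded layout is feasible. Calls within one trial use regions with disjoint interiors, and each call avoids all nodes fixed above it.

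Fix an optimal layout $q$. Suppose that $q$ puts $S$ inside $R$ and agrees with $O$. We show by induction that $\mathit{place}(R,S,O)$ returns a placement costing at most what $q$ pays for $S$.

For $s<6$ this follows from Lemma 1, as each node has area at least 1. Otherwise, consider the line and code given by Theorem 2. The line cuts at most $s$ nodes of $S$, since they occupy disjoint intervals on it of length at least 1. Let $K$ place these nodes as $q$ does. Both recursive calls then satisfy the hypothesis, which proves the claim. Applying it to the tiles given by Theorem 1, with $K$ the nodes cut by the tiling, shows that the result is optimal.

A call with longer side $s$ makes $(nU)^{O(s)}2^{O(tk\sqrt n)}$ recursive calls. Along any branch, $s$ falls to at most $2s/3$ within two levels. So the depth is $O(\log n)$, and the values of $s$ on the branch sum to $O(\sqrt n)$. One tile therefore takes time

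$$(nU)^{O(\sqrt n)}\,2^{O(tk\sqrt n\log n)}.$$

The outer loops contribute a factor $(nU)^{O(tk\sqrt n)}$. Depth-first evaluation uses polynomial space. ∎

### Proof of Theorem 4

Take a one-in-three instance with $m$ equations, where $m$ is large. Put $d=\lfloor(\log_2m)/16\rfloor$ and $W=16^d\le m^{1/4}$. We use base-4 numbers with $2d$ digit positions.

Give each equation $C$ an odd position, using the positions as evenly as possible. Give each variable $z$ an even position, greedily taking the least used one that is not held by a variable sharing an equation with $z$. Only $O(1)$ positions are excluded at each step, so every position is assigned $O(m/d)$ times. Let $\beta_C$ and $\alpha_z$ be the corresponding powers of 4.

*An orientation problem.* We define a multigraph $H$ with two vertices $C^+,C^-$ for each equation. A variable $z$ occurring in $C_1,\dots,C_j$ contributes the cycle

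$$C_1^+,\ C_1^-,\ C_2^+,\ C_2^-,\ \dots,\ C_j^+,\ C_j^-,\ C_1^+.$$

The step from $C_i^+$ to $C_i^-$ has weight $\alpha_z+\beta_{C_i}$, and the other steps have weight $\alpha_z$. Every vertex has degree six. The *demands* of $C^+$ and $C^-$ are, respectively,

$$\sum_{z\in C}\alpha_z+\beta_C\qquad\text{and}\qquad\sum_{z\in C}\alpha_z+2\beta_C.$$

The total demand equals the total weight.

We claim that the equations are solvable exactly when $H$ has an orientation in which the incoming weight at each vertex equals its demand. At a vertex, each position occurs in at most three edges, so there are no carries. The position of $z$ forces its cycle to be oriented consistently. Read $z=1$ if the cycle runs against the order displayed above. The position of $C$ then says, at both $C^+$ and $C^-$, that exactly one variable of $C$ equals 1. This proves the claim.

Now subdivide every edge. Both halves keep its weight, and the new vertex has that weight as its demand. This preserves solvability, and total demand still equals total weight.

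*Forming lines.* Each vertex uses at most four positions, and each position is used by $O(m/d)$ vertices. Greedy colouring groups the original vertices into $O(m/d)$ rows so that vertices in one row share no position. Each row meets $O(d)$ edges.

Likewise, group the subdivision vertices into $O(m/d)$ columns so that vertices in one column share no position and have no neighbours in a common row. The second condition adds only $O(d)$ conflicts per vertex. Each column also meets $O(d)$ edges.

The two neighbours of a subdivision vertex share a position, so they lie in different rows. Hence at most one edge joins any row to any column. These edges are the switches, and the capacity of a line is the sum of its demands.

Total capacity equals total weight, so a valid charging fills every line exactly. The vertices of a line use disjoint positions and there are no carries. Thus a line is filled exactly if and only if each of its vertices receives its demand. The load instance is therefore equivalent to the equations.

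*Spreading.* Choose $N=\Theta(m/d)$ with a sufficiently large constant. We assign distinct indices in $(W,N-W]$ greedily, first to the rows and then to the columns.

For a row, we require distance more than $2W$ from each earlier row that shares a column with it. This excludes $O(d^2W)$ indices. For a column, we require each of its switches to have $L_\infty$ distance more than $2W$ from all switches in earlier columns. This excludes $O(d^2W^2)$ indices. Both numbers are $o(N)$, so the assignment succeeds. Unused indices become empty lines of capacity zero.

Since $\Lambda=O(dW)=o(N)$, the instance is spread. Finally, $N\log N=O(m)$, so a $2^{o(N\log N)}$ algorithm would contradict ETH. ∎

### Proof of Theorem 5

In the reference layout, squares that do not touch are at least $\sigma/4$ apart, and each square touches at most eight others. Hence the initial layout is $(8,2,2)$-bounded. Its data are integers of size $O(N\sigma)=O(n^3)$.

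For any layout, let $u_v$ be the shift of $v$ from its reference centre. Let $X$ be the horizontal shift of the right apex minus that of the left apex. Define $Y$ similarly for the vertical shifts of the top and bottom apexes. Expanding the cost gives

$$\phi=4F^2+2F(X+Y)+\sum_v|u_v|^2. \tag{4}$$

We show that a valid charging exists if and only if some feasible layout has cost at most

$$\Phi=4F^2+4F\Lambda+2n\Lambda^2.$$

*From a layout to a charging.* Let a feasible layout have cost at most $\Phi$. Since $\Phi\le10F^2$, every shift has length at most $5F=\sigma/20$. So two squares that share at least half of a vertical side in the reference layout must still be separated horizontally, in the same order. The corresponding statement holds for horizontal sides.

At a switch, the lower left central square must be to the left of the upper right one, or below it. Charge the switch to its row in the first case, and otherwise to its column.

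For row $r$, follow a chain of squares from the left apex through its pyramid, along the row, and through the right pyramid to its apex. The chain uses the lower lane, except at switches charged to $r$. There it steps from the lower left central square to the upper right one, and stays in the upper lane until the next single slot.

Consecutive squares of the chain are separated horizontally, and their reference $x$-coordinates differ by $\sigma$. Thus $X$ is at least the number of marked squares on the chain. The chain contains all marked single squares of the row, $\omega$ marked squares for each switch of weight $\omega$, and another $\omega$ if that switch is charged to $r$. Hence

$$X\ge\Lambda+(\text{weight charged to }r)-(\text{capacity of }r).$$

The same bound holds for $Y$ and each column.

The first row and the first column have no switches. We may set their capacities to zero without changing the answer, and then $X,Y\ge\Lambda$. If any line were overloaded, we would have $X+Y\ge2\Lambda+1$. By (4), the cost would then be at least $4F^2+4F\Lambda+2F>\Phi$. So the charging is valid.

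*From a charging to a layout.* Given a valid charging, pack each row from $x=0$ rightwards. Put each square as far left as its lane permits, where a single square must clear both lanes. We make one exception. For a switch of weight $\omega$ charged to this row, we leave a gap $\omega$ in the upper lane immediately after the preceding single slot. The two lanes are then aligned at the hub of the switch.

A switch lengthens the row by $2\omega$ if it is charged to the row, and by $\omega$ otherwise. So the row ends by $x=L\sigma+\Lambda$. Pack the columns in the same way to obtain the $y$-coordinates of their squares.

This fixes both coordinates of the central squares. Move the three squares in each quadrant of a hub rigidly with their central square, which agrees with both packings. Slot squares keep their reference coordinate across their line. Finally, shift the right pyramid right by $\Lambda$ and the top pyramid up by $\Lambda$.

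All shifts lie in $[0,\Lambda]^2$, so only squares that touch in the reference layout could now overlap. The pyramids lie on different sides of the box $[0,L\sigma+\Lambda]^2$, which contains all other squares. Slot squares are separated from their neighbours by the packing. It remains to check the four rigid pieces of each hub.

Horizontally adjacent pieces are separated by the row packing, and vertically adjacent pieces by the column packing. Both diagonal pairs are separated if the lanes of the row, or those of the column, are aligned at the hub. The lanes of a line can be unaligned only within $W$ crossings of a switch on that line. Since the instance is spread, this can apply to both lines of a hub only if the hub is itself the switch. In that case the lanes of the charged line are aligned.

The layout is therefore feasible. It has $X=Y=\Lambda$, so its cost is at most $\Phi$ by (4).

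As $n=\Theta(N^2)$, an $n^{o(\sqrt n)}$ algorithm would contradict Theorem 4. ∎

### Proof of Theorem 6

By Lemma 1, we can enclose every optimal layout in a fixed frame of side $O(nU)$. In one such layout, extend the vertical sides of each node until they meet another node or the frame. This divides the frame into $O(n)$ rectangular *rooms*, each either a node or empty. The corners of the rooms belong to a known set of $(nU)^{O(1)}$ points.

Two rooms are adjacent if they share a segment of positive length. This graph is planar. By [10], any $m$ rooms include $O(\sqrt m)$ whose removal leaves components of at most $2m/3$ rooms.

We define a recursive procedure that takes an open set $Z$ and an integer $m$. It returns a table giving, for each $S\subseteq V$, the cheapest placement that it finds with the interiors of the nodes $S$ in $Z$. For $m=0$ it places only the empty set.

Otherwise it tries all sets of $O(\sqrt m)$ possible rooms with disjoint interiors in $Z$. Each is declared empty or is assigned a different node of its size. The procedure removes these rectangles and recurses on every component of the remainder with parameter $\lfloor2m/3\rfloor$. It merges the resulting tables one at a time over disjoint subsets, includes the assigned nodes, and keeps the best entries. Each merge examines $3^n$ pairs of subsets.

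Every placement found is feasible. Suppose that $Z$ is the interior of a union of at most $m$ rooms of the optimal layout. The separator is among the sets tried, so by induction the entry for the nodes in $Z$ costs no more than they do in that layout. Starting from the frame, we therefore obtain an optimum.

The depth is $O(\log n)$, and each trial has polynomially many components. The values $\sqrt m$ along a branch sum to $O(\sqrt n)$. So there are $(nU)^{O(\sqrt n)}$ calls and merges in all. ∎

### Proof of Theorem 7

Lower bounds for bin packing under ETH are known [21]. We need linearly many items with polynomially bounded sizes, so we include a short derivation.

*Bin packing.* Take the unsubdivided multigraph $H$ from the proof of Theorem 4, and number its vertices $1,\dots,2m$. Put $a_u=M^3+M^2u+Mu^2$, where $M=m^{O(1)}$ is large enough to prevent carries in base $M$ below.

For an edge $uv$ of weight $\omega$, create four items of sizes $a_u$, $a_u+\omega$, $a_v$ and $a_v+\omega$, and a bin of capacity $a_u+a_v+\omega$. We call $u$ or $v$ the *index* of the item, and $0$ or $\omega$ its *surplus*. For each vertex $u$, create a bin of capacity $6a_u$ plus the demand of $u$.

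Total size equals total capacity, so any packing fills every bin exactly. The base-$M$ digits then fix the number of items in a bin, the sum of their indices and the sum of their squared indices. It follows that the bin of $u$ holds six items of index $u$, and the bin of $uv$ holds one item of each index.

Every edge weight has exactly one unit in the even base-4 positions, so no edge weight is the sum of two edge weights. Thus the bin of $uv$ takes its whole surplus $\omega$ from one endpoint. Orient the edge towards the other endpoint. The surplus left for each vertex bin is then the incoming weight, which must equal the demand. Conversely, an orientation meeting the demands gives a packing by the same rule.

Let $B$ be one more than twice the largest capacity. For each bin, add an item of size $B$ minus its capacity, and raise its capacity to $B$. No two added items fit together, so the answer is unchanged. We now have $\nu=O(m)$ items and $b\le\nu$ bins of capacity $B=m^{O(1)}$.

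*The layout.* Put $J=(\nu+2)(\nu^2+B^2)$, $F=3J^2$ and $\sigma=100F$. The reference layout has three kinds of node:

- Each item has width 1 and height equal to its size. The items stand side by side on the segment $[0,\nu]$ of the $x$-axis.
- Four *bars* of size $\sigma\times B$ continue this row, two on each side.
- Four *slabs* of size $10\sigma\times\sigma$ are centred at $x=0$. Two are stacked directly above $y=B$, and two directly below $y=0$.

For the initial layout, move the outer bars inwards by $J$ and the outer slabs inwards by $F$. Exactly four disjoint pairs overlap. We use the threshold

$$\Phi=2F^2+2J^2+2J(b-\nu)+J\le2F^2+F.$$

Given a packing, start from the reference layout. Stack the items in $b$ unit columns over $[0,b]$, and move both right bars left by $\nu-b$. The squared shifts sum to at most $J$. Expanding the cost as in (4) shows that it is at most $\Phi$.

Conversely, take a feasible layout of cost at most $\Phi$. Every node is within $3F$ of its reference position. So the slabs keep their order, and all bars and items lie between the inner slabs, in a gap of some height $h\ge B$.

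The vertical part of the cost is at least $2F^2+2F(h-B)$, which gives $h\le B+\frac12$. No bar can therefore be separated vertically from an item or another bar. Hence the bars keep their order, and the items lie between the inner bars, in a gap of some width $w$. The horizontal part of the cost is at least $2J^2+2J(w-\nu)$. As the vertical part is at least $2F^2$, we get $w\le b+\frac12$.

Draw $b$ vertical lines dividing this gap into equal parts, each of width less than 1. Every item is cut by one of the lines. The items cut by one line have integer total height at most $B+\frac12$, and so fit in one bin. This gives a packing.

Doubling all lengths makes the centres integral. We have $n=O(m)$ and $U=n^{O(1)}$, so a $2^{o(n)}$ algorithm would contradict ETH. ∎
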